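# Entropy bounds for infeasible subsystems of convex integer programs with a margin

Claude

*Autonomous unpublished manuscript*

**Abstract** A finite system of convex inequalities with no solution in $\mathbb Z^n$ has an infeasible subsystem of at most $2^n$ constraints, and $n+1$ suffice if it has no real solution. We study the transition between these bounds. Let $h(n,\varepsilon)$, $0\le\varepsilon\le1/2$, be the worst-case size of a smallest integer infeasible subsystem when all real solutions are at $\ell_1$-distance more than $\varepsilon n$ from $\mathbb Z^n$. We prove that $\ln h(n,\varepsilon)$ has order $(1-2\varepsilon)^2n+\ln n$. As $\varepsilon\to1/2$, the exponential rate of $h$ is asymptotic to $r(\varepsilon)=\ln2-H(\varepsilon)$, where $H$ is the entropy function. We also prove an exact counterpart of the Doignon–Bell–Scarf theorem for exponential surrogates of Lipschitz convex constraints. It shows that $r(\varepsilon)$ is the exact rate, for every $0<\varepsilon\le 1/2$, for block-separable 1-Lipschitz systems with blocks of $o(n)$ variables and right-hand side margin $\varepsilon n$. For arbitrary systems and fixed $0<\varepsilon<1/2$ the exact rate remains open.

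**Keywords** Infeasibility · Convex integer programming · Doignon–Bell–Scarf theorem · Surrogate constraints · Outer approximation

## 1 Introduction

Let $f_0,f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex. Our subject is the integer program

$$\text{minimize } f_0(x)\tag{1}$$

$$\text{subject to: } f_i(x)\le0,\quad i\in J=\{1,\dots,m\},\quad x\in\mathbb Z^n,\tag{2}$$

whose continuous relaxation has the feasible region

$$\mathcal R=\{x\in\mathbb R^n\mid f_i(x)\le0,\ i\in J\}.\tag{3}$$

When (2) has no solution, one looks for a small subsystem that explains why; see [14] for recent computational work. If $\mathcal R$ is empty, Helly's theorem supplies $n+1$ constraints. Otherwise the theorem of Doignon [13], Bell [9] and Scarf [22] supplies $2^n$, and this many can be necessary.

Obuchowska [20] proved the bound $2^n$ for constraints built from convex integer valued functions. Her proof first shows that the right-hand sides of an irreducible infeasible subsystem can be raised by positive amounts without creating an integer solution. The size of this margin plays no role in her bound. Yet for Lipschitz constraints a large margin forces $\mathcal R=\emptyset$, and the bound drops to $n+1$. We ask how the size of a smallest infeasible subsystem depends on the margin.

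We measure the margin by the total fractionality

$$\varphi(x)=\sum_{k=1}^n\operatorname{dist}(x_k,\mathbb Z),$$

the $\ell_1$-distance to $\mathbb Z^n$ familiar from the feasibility pump [15]. For $0\le\varepsilon\le1/2$, let $h(n,\varepsilon)$ be the least number such that every system (2) with $\varphi>\varepsilon n$ on $\mathcal R$ has an integer infeasible subsystem of at most $h(n,\varepsilon)$ constraints. The hypothesis holds, in particular, if the $f_i$ are 1-Lipschitz in the $\ell_1$-norm and (2) stays infeasible with right-hand sides $\varepsilon n$. We have $h(n,0)=2^n$ and $h(n,1/2)=n+1$.

The quantitative versions of the Doignon–Bell–Scarf theorem in [1,5,10] concern the number of integer solutions. Averkov, Basu and Paat [4] study a margin defined by dilation, and show that more than $2^{n-1}$ inequalities are needed for any dilation factor depending only on $n$. The best earlier bound on $h(n,\varepsilon)$ that we know follows from the mixed-integer Helly theorem [6,19]. It is $2^{(1-2\varepsilon)n}$, up to a polynomial factor.

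Our results are expressed through

$$r(\varepsilon)=\ln2-H(\varepsilon),\qquad H(\varepsilon)=-\varepsilon\ln\varepsilon-(1-\varepsilon)\ln(1-\varepsilon).$$

This is the rate of binary covering codes of radius $\varepsilon n$ [11], and it is easily seen to be the correct rate for 0/1 programs (Remark 1). The difficulty lies with unbounded integer variables, where there is no finite set of candidates to cover.

We first prove an inequality that holds for every finite system of 1-Lipschitz convex functions and is best possible in every dimension (Theorem 4). If $\max_if_i\ge t$ on $\mathbb Z^n$, then for each $\lambda>0$ some convex combination of the functions $e^{\lambda f_i}$ is at least

$$e^{\lambda t}\Big(\frac{1+e^{-\lambda}}2\Big)^n$$

on $\mathbb Z^n$. Exponential aggregation is a standard device in integer programming duality [23]. The Doignon–Bell–Scarf theorem gives only $e^{\lambda t}2^{-n}$ here, and the additional term $e^{-\lambda}$ is what produces the entropy function.

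From this we obtain the exact rate $r(\varepsilon)$ for block-separable 1-Lipschitz systems with right-hand side margin $\varepsilon n$, provided that each block has $o(n)$ variables (Theorem 5). The variables need not be bounded.

The same rate then governs outer approximation. Certifying the integer minimum of a convex function can take $2^n$ linear minorants [7], even for separable functions [18]. For block-separable 1-Lipschitz functions with blocks of size $o(n)$, certifying it up to an additive error $\varepsilon n$ takes $e^{r(\varepsilon)n+o(n)}$ in the worst case (Corollary 2). At $\varepsilon=1/4$ this is about $2^{0.189n}$, whereas the mixed-integer Helly theorem gives about $2^{0.5n}$.

Finally, for arbitrary convex systems we prove that $\ln h(n,\varepsilon)$ has order $(1-2\varepsilon)^2n+\ln n$, and that the rate $r(\varepsilon)$ is correct up to a factor $1+O(1-2\varepsilon)$ (Theorem 6 and Corollary 3). Hence infeasible subsystems of polynomial size are guaranteed exactly when the margin is $n/2-O(\sqrt{n\ln n})$. We conjecture that $r(\varepsilon)$ is the exact rate for arbitrary systems as well, but we do not prove this.

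Section 2 collects auxiliary results. Section 3 treats surrogate constraints and separable systems, and Sect. 4 treats arbitrary convex systems.

## 2 Auxiliary results

Throughout, *infeasible* means having no solution in $\mathbb Z^n$, and *1-Lipschitz* refers to the $\ell_1$-norm. All implied constants are absolute. We write

$$\delta=\tfrac12-\varepsilon,\qquad \psi(u)=\operatorname{dist}(u,\mathbb Z),\qquad q(\lambda)=\tfrac12(1+e^{-\lambda}).$$

We use the standard estimates $2\delta^2\le r(\varepsilon)\le4\delta^2$ and $r(\varepsilon)=2\delta^2+O(\delta^4)$. The weighted arithmetic–geometric mean inequality gives

$$e^{\lambda\varepsilon}q(\lambda)\ge e^{-r(\varepsilon)},\qquad\lambda\ge0,\tag{4}$$

with equality when $e^{-\lambda}=\varepsilon/(1-\varepsilon)$.

**Theorem 1** [6,13,19] *Let $0\le s\le n$. If finitely many convex sets have no common point in $\mathbb Z^{n-s}\times\mathbb R^s$, then at most $(s+1)2^{n-s}$ of them have none.*

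**Theorem 2** [2] *Let $P=\{x\mid a_j\cdot(x-p)\le1,\ j\in I\}$, with $I$ finite, be an $n$-dimensional polytope with centroid $p$. There are at most $2n$ of these inequalities which together imply $a_j\cdot(x-p)\le3n^3$ for all $j\in I$.*

Indeed, the polar polytope $Q=\operatorname{conv}\{a_j\}$ satisfies $Q\subset-nQ$ because $p$ is the centroid. By [2, Theorem 1], at most $2n$ of its vertices have a convex hull $Q'$ with $Q\subset-(n+2)nQ'$. Hence $Q\subset(n+2)n^2Q'$.

**Theorem 3** [17] *Consider a finite system of linear inequalities in $\mathbb R^n$, and let $0<\tau\le1/2$. Suppose that, for every finitely supported probability distribution on $\mathbb Z^n$, some inequality is violated with probability at least $\tau$. Then there is an infeasible subsystem of size $O\big(\frac n\tau\ln\frac{2n}\tau\big)$.*

Here the minimax theorem gives a distribution on the inequalities under which each integer point is cut off with probability at least $\tau$. The sets of inequalities violated by single points form a family of VC-dimension $O(n)$, so the net theorem of [17] applies.

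The next lemma is a converse of Chernoff's bound. Its last step is the usual estimate of the duality gap in a separable problem [3].

**Lemma 1** *Let $Y_1,\dots,Y_L$ be real random variables with finitely many values, each value having probability at least $p$. Let $t\in\mathbb R$ and suppose that*

$$A=\inf_{\lambda\ge0}\ e^{\lambda t}\prod_b\mathbb E\,e^{\lambda Y_b}>0.$$

*Then there are $u_1,\dots,u_L$ with $\sum_bu_b\ge-t$ and*

$$\prod_b\Pr(Y_b\ge u_b)\ge p\,\big(1+\ln(1/p)\big)^{-L}A.$$

*Proof* Put $T_b(u)=\Pr(Y_b\ge u)$ and $M_b(\lambda)=\max_uT_b(u)e^{\lambda u}$, where $u$ ranges over the values of $Y_b$. Then

$$\mathbb E\,e^{\lambda Y_b}\le M_b(\lambda)\sum_u\frac{\Pr(Y_b=u)}{T_b(u)}\le M_b(\lambda)\big(1+\ln(1/p)\big),\tag{5}$$

since the largest value contributes 1 to the sum and the others together contribute at most $\int_p^1dv/v$.

Call $(u_1,\dots,u_L)$ *$\lambda$-optimal* if every $u_b$ attains $M_b(\lambda)$. For large $\lambda$ the vector of largest values is $\lambda$-optimal, and its sum is at least $-t$ because $A>0$. By continuity there is a least $\lambda\ge0$ for which some $\lambda$-optimal vector $u^+$ has sum at least $-t$.

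If $\lambda=0$, then $T_b(u_b^+)=1$ for all $b$, and we are done because $A\le1$. If $\lambda>0$, approaching $\lambda$ from below gives a $\lambda$-optimal vector $u^-$ with sum less than $-t$. Change $u^-$ into $u^+$ one entry at a time. This produces $\lambda$-optimal vectors $u,u'$ that differ in one entry and satisfy $\sum u_b<-t\le\sum u_b'$. Therefore

$$\prod_bT_b(u_b')\ge p\prod_bT_b(u_b)=p\,e^{-\lambda\sum u_b}\prod_bM_b(\lambda)\ge p\,e^{\lambda t}\prod_bM_b(\lambda),$$

and (5) completes the proof. □

## 3 The theorem of Doignon, Bell and Scarf with a margin

Our lower bounds come from the usual extremal system for the bound $2^n$.

*Example 1* Let $c=(\frac12,\dots,\frac12)$, and choose $\eta>0$ so that $(\varepsilon n,\varepsilon n+\eta]$ contains no integer. Consider

$$f_\sigma(x)=\sigma\cdot(x-c)-\delta n+\eta\le0,\qquad\sigma\in\{-1,1\}^n.\tag{6}$$

These functions are 1-Lipschitz, and $\max_\sigma f_\sigma(x)=\|x-c\|_1-\delta n+\eta>\varepsilon n$ on $\mathbb Z^n$. Each constraint removes $\sum_{k\le\varepsilon n}\binom nk\le e^{H(\varepsilon)n}$ points of $\{0,1\}^n$. Thus every infeasible subsystem has at least $e^{r(\varepsilon)n}$ constraints.

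The next theorem shows that this system is exactly extremal for exponential surrogates. Its proof iterates the midpoint argument of [9,13,22], as in Harborth's treatment of lattice centroids for powers of two [16]. The new feature is that points of different parity are also paired, with a weight that decays with their distance modulo 2.

**Theorem 4** *Let $f_i$, $i\in J$, be convex and 1-Lipschitz, with $\max_{i\in J}f_i(x)\ge t$ for all $x\in\mathbb Z^n$. Then for every $\lambda>0$ there is a probability vector $\mu$ on $J$ such that*

$$\sum_{i\in J}\mu_ie^{\lambda f_i(x)}\ge e^{\lambda t}q(\lambda)^n\qquad\text{for all }x\in\mathbb Z^n.\tag{7}$$

*The constant $q(\lambda)^n$ is best possible for every $n$ and $\lambda$.*

*Proof* We may assume that $t=0$. For $y\in\mathbb R^n$ and $a\in\{0,1\}^n$, let $\rho(y,a)$ be the $\ell_1$-distance from $y$ to $a+2\mathbb Z^n$, and put

$$\Theta_\lambda(y)=2^{-n}\sum_ae^{-\lambda\rho(y,a)}.$$

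We claim that for all $y,y'\in\mathbb R^n$ and $\lambda>0$,

$$2^{-n}\sum_ae^{-\lambda\rho(y,a)}e^{-\lambda\rho(y',a)}\le\Theta_{2\lambda}\Big(\frac{y+y'}2\Big).\tag{8}$$

Both sides are products over the coordinates, so we may take $n=1$. Then $\rho(y,0)+\rho(y,1)=1$ for every $y$. Let

$$v=\min_a\tfrac12\big(\rho(y,a)+\rho(y',a)\big),\qquad u=\psi\Big(\frac{y+y'}2\Big).$$

The midpoint of two integers of equal parity is an integer, so $u\le v\le\frac12$. The left side of (8) equals $e^{-\lambda}\cosh(\lambda(1-2v))$ and the right side equals $e^{-\lambda}\cosh(\lambda(1-2u))$. This proves (8).

Now let $X,X_1,X_2,\dots$ be independent random points with a common finitely supported distribution on $\mathbb Z^n$. Put

$$S_K=\frac{X_1+\dots+X_K}K,\qquad Z_K=\mathbb E\,\Theta_{K\lambda}(S_K).$$

The point $S_{2K}$ is the midpoint of two independent copies of $S_K$. By (8) and the Cauchy–Schwarz inequality,

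$$Z_{2K}\ge2^{-n}\sum_a\Big(\mathbb E\,e^{-K\lambda\rho(S_K,a)}\Big)^2\ge Z_K^2.$$

Since $Z_1=q(\lambda)^n$, we get $Z_K\ge q(\lambda)^{nK}$ whenever $K$ is a power of two.

The Lipschitz condition gives $\max_if_i(y)\ge-\varphi(y)$ for every real $y$. Also $\rho(y,a)\ge\varphi(y)$ for every $a$. Together with convexity, this yields

$$\Theta_{K\lambda}(S_K)\le e^{-K\lambda\varphi(S_K)}\le\sum_ie^{K\lambda f_i(S_K)}\le\sum_i\prod_{l=1}^Ke^{\lambda f_i(X_l)}.$$

Taking expectations, $q(\lambda)^{nK}\le\sum_i\big(\mathbb E\,e^{\lambda f_i(X)}\big)^K$. Taking $K$th roots and letting $K\to\infty$, we obtain

$$\max_i\ \mathbb E\,e^{\lambda f_i(X)}\ge q(\lambda)^n.$$

This holds for every finitely supported distribution. By the minimax theorem, (7) can be satisfied on any given finite subset of $\mathbb Z^n$. By compactness of the simplex, one $\mu$ satisfies it on all of $\mathbb Z^n$.

For sharpness take $f_\sigma(x)=\sigma\cdot(x-c)-n/2$, $\sigma\in\{-1,1\}^n$, and $t=0$. The average of each $e^{\lambda f_\sigma}$ over $\{0,1\}^n$ is exactly $q(\lambda)^n$. □

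In particular, if $e^{\lambda t}q(\lambda)^n>1$, the single constraint $\sum_i\mu_ie^{\lambda f_i(x)}\le1$, which is implied by (2), is already infeasible. At the cost of a polynomial factor, the weights can be made independent of $\lambda$.

**Corollary 1** *Under the assumptions of Theorem 4 there is a probability vector $\mu$ with at most $2^n$ nonzero entries, each at least $2^{-n}/(5n^2)$, such that*

$$\sum_i\mu_ie^{\lambda f_i(x)}\ge\frac{e^{\lambda t}q(\lambda)^n}{10n^2}\qquad\text{for all }\lambda\ge0,\ x\in\mathbb Z^n.$$

*Proof* Let $t=0$. Applying Theorem 1 to the sets $\{f_i<0\}$, we may assume that $|J|\le2^n$. We exhibit $2n^2+3\le5n^2$ probability vectors, including the uniform one, such that for each $\lambda$ one of them gives the lower bound $q(\lambda)^n/2$. Their average then has the required properties.

For $\lambda\ge n$, the uniform vector gives at least $2^{-n}$, and $q(\lambda)^n\le2^{-n}\exp(ne^{-n})\le2\cdot2^{-n}$.

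For $\lambda\le1/n$, note that $\max_if_i\ge-n/2$ on $\mathbb R^n$. By [21, Theorem 21.1], some convex combination of the $f_i$ is at least $-n/2$ everywhere. By Jensen's inequality its weights give the bound $e^{-\lambda n/2}\ge1/2$.

For the remaining range, take the vectors of Theorem 4 for $\lambda'=(1+1/n)^j/n$, $0\le j\le2n^2$. Each $\lambda\in[1/n,n]$ satisfies $\lambda'\le\lambda\le(1+1/n)\lambda'$ for one of these values. Jensen's inequality then gives the bound

$$q(\lambda')^{n\lambda/\lambda'}\ge q(\lambda')^{n+1}\ge q(\lambda)^n/2.\qquad\square$$

We now pass from surrogates to subsystems.

**Definition 1** Split the variables into blocks $x^1,\dots,x^L$ of at most $k$ variables each. For each $b$, let $\mathcal F_b$ be a nonempty finite family of convex 1-Lipschitz functions of $x^b$. The system

$$g_1(x^1)+\dots+g_L(x^L)\le0,\qquad(g_1,\dots,g_L)\in\mathcal F_1\times\dots\times\mathcal F_L,\tag{9}$$

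is called *$k$-separable*.

Such systems arise when a block-separable convex constraint is replaced by its linearizations. The system (6) is 1-separable.

**Theorem 5** *Let $n\ge2$ and $0<\varepsilon\le1/2$. Suppose that the $k$-separable system (9) remains infeasible when "$\le0$" is replaced by "$<\varepsilon n$". Then (9) has an infeasible subsystem of cardinality at most*

$$\exp\Big(r(\varepsilon)n+O\big(k+\sqrt{n\ln n}\big)\Big).\tag{10}$$

*At least $e^{r(\varepsilon)n}$ constraints may be necessary, even for $k=1$.*

*Proof* The last statement is Example 1. For the upper bound, increase $k$ if necessary so that $k\ge\sqrt{n\ln n}$. Merging two blocks, with the family of all sums of their functions, does not change the system. We may therefore assume that at most one block has $k/2$ or fewer variables, so that $L\le2n/k+1$.

Let $t_b$ be the infimum of $\max_{g\in\mathcal F_b}g$ over the integer points of block $b$. By assumption $\sum_bt_b\ge\varepsilon n$, and in particular each $t_b$ is finite. Let $\mu_b$ be the distribution on $\mathcal F_b$ given by Corollary 1 with $t=t_b$. Its support has at most $2^k$ elements, each of mass at least $p=2^{-k}/(5k^2)$. Choose $0<\varepsilon'<\varepsilon$ with $nr(\varepsilon')\le nr(\varepsilon)+1$.

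Fix $x\in\mathbb Z^n$ and put $Y_b=g_b(x^b)-t_b$, where $g_b$ is drawn from $\mu_b$. By Corollary 1 and (4), for every $\lambda\ge0$,

$$e^{\lambda\varepsilon'n}\prod_b\mathbb E\,e^{\lambda Y_b}\ge(10k^2)^{-L}\big(e^{\lambda\varepsilon'}q(\lambda)\big)^n\ge(10k^2)^{-L}e^{-r(\varepsilon')n}.$$

We have $1+\ln(1/p)\le4k$. Hence Lemma 1 gives thresholds $u_b$ with $\sum u_b\ge-\varepsilon'n$ for which the sets

$$B_b=\{g\in\operatorname{supp}\mu_b\mid g(x^b)-t_b\ge u_b\}$$

satisfy

$$\prod_b\mu_b(B_b)\ge\tau:=p\,(40k^3)^{-L}e^{-r(\varepsilon')n}.$$

Every constraint indexed by $B_1\times\dots\times B_L$ has value at least $\varepsilon n-\varepsilon'n>0$ at $x$.

There are at most $2^{L2^k}$ product sets of this kind. Draw $N=\lceil L2^k/\tau\rceil$ constraints independently from $\mu_1\times\dots\times\mu_L$. The probability that they miss some product set of measure at least $\tau$ is at most $2^{L2^k}e^{-N\tau}<1$. Thus some $N$ constraints cut off every integer point. Finally,

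$$\ln N\le r(\varepsilon)n+O\big(k+L\ln(2k)\big),$$

which gives (10). □

The optimization version reads as follows.

**Corollary 2** *Let $n\ge2$ and $f_0(x)=\sum_bF_b(x^b)$, where the $F_b$ are convex 1-Lipschitz functions of disjoint blocks of at most $k$ variables. Suppose that $f^*=\inf_{\mathbb Z^n}f_0$ is finite, and let $0<\varepsilon\le1/2$. Then there are affine functions $\ell_1,\dots,\ell_N\le f_0$, with $N$ bounded by (10), such that*

$$\max_j\ell_j(x)>f^*-\varepsilon n\qquad\text{for all }x\in\mathbb Z^n.$$

*For $f_0(x)=\|x-c\|_1$, every such family has at least $e^{r(\varepsilon)n}$ members.*

*Proof* Let $t_b$ be the integer infimum of $F_b$, so that $\sum t_b=f^*$. We first find finitely many affine minorants of $F_b$ whose maximum is at least $t_b$ at all integer points.

If $\{F_b<t_b\}$ is empty, take the constant $t_b$. Otherwise this open convex set contains no integer point, so it lies in the interior of a maximal lattice-free convex set, which is a polyhedron [8]. For each facet inequality $a\cdot y\le\beta$ of this polyhedron, $F_b\ge t_b$ on $\{a\cdot y\ge\beta\}$. Lagrangian duality [21, Theorem 28.2] gives $s\ge0$ with $F_b(y)\ge t_b+s(a\cdot y-\beta)$ for all $y$. Every integer point satisfies $a\cdot y\ge\beta$ for some facet, so these minorants suffice.

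Affine minorants of a 1-Lipschitz function are 1-Lipschitz. Subtract $(f^*-\varepsilon n)/L$ from each of them and apply Theorem 5.

For $f_0=\|x-c\|_1$ we have $f^*=n/2$, and every affine minorant is at most $\theta\cdot(x-c)$ for some $\theta\in[-1,1]^n$. By Chernoff's bound, the fraction of $\{0,1\}^n$ on which it exceeds $\delta n$ is at most

$$\inf_{\lambda\ge0}\big(e^{-\lambda\delta}\cosh(\lambda/2)\big)^n=\inf_{\lambda\ge0}\big(e^{\lambda\varepsilon}q(\lambda)\big)^n=e^{-r(\varepsilon)n}.\qquad\square$$

## 4 Infeasible subsystems of arbitrary convex integer systems

In this section neither separability nor a Lipschitz condition is assumed. We first show that a convex set of large fractionality stays close to a single half-integer point in most coordinates.

**Lemma 2** *Let $P$ be convex with $\varphi\ge(\frac12-\delta)n$ on $P$. Let $p\in P$, and let $c\in(\mathbb Z+\frac12)^n$ be nearest to $p$. Then for all $y\in P$ and $\kappa>0$,*

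$$\sum_k\min\{|y_k-c_k|,\kappa\}\le(1+7\kappa)\,\delta n.$$

*Proof* Since $\varphi(x)=n/2-\sum_k\psi(x_k-c_k)$, we have $\sum_k\psi(x_k-c_k)\le\delta n$ on $P$. Put $a=p-c$ and $w=y-c$. Then $\|a\|_1\le\delta n$, and the coordinates with $|w_k|\le\frac12$ contribute at most $\delta n$ to the sum in the lemma. It remains to show that there are at most $7\delta n$ other coordinates.

For $0\le s\le1$ the point $c+(1-s)a+sw$ lies in $P$, and

$$\psi(sw_k)\le\psi\big((1-s)a_k+sw_k\big)+(1-s)|a_k|.$$

Summing and integrating gives

$$\sum_k\int_0^1\psi(sw_k)\,ds\le\tfrac32\delta n.\tag{11}$$

The integral $\int_0^v\psi$ is at least $v/4$ for $v\in[\frac12,1]$, at least $\frac14$ for $v\in[1,\frac98]$, and at least $\frac v4-\frac1{32}$ for all $v\ge0$. So it is at least $2v/9$ for $v\ge\frac12$. Each coordinate with $|w_k|>\frac12$ therefore contributes at least $\frac29$ to (11), and there are at most $\frac{27}4\delta n$ of them. □

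The next proof observes the signs of a random integer point through a binary symmetric channel, as in rate–distortion theory [12]. If every constraint were rarely violated, the resulting conditional means would contradict Lemma 2.

**Theorem 6** *Let $n\ge2$, $0\le\varepsilon\le1/2$, $\delta=\frac12-\varepsilon$ and $s=\lfloor2\varepsilon n\rfloor$. Then*

$$\max\{n+1,\ e^{r(\varepsilon)n}\}\le h(n,\varepsilon)\le(s+1)2^{n-s}.\tag{12}$$

*If $\delta\le1/40$, then moreover*

$$\ln h(n,\varepsilon)\le r(\varepsilon-30\delta^2)\,n+O\big(\delta\sqrt{n\ln n}+\ln n\big).\tag{13}$$

*Proof* The lower bounds come from Example 1 and from the system $x\ge0$, $\sum x_k\le-1$. Points of $\mathbb Z^{n-s}\times\mathbb R^s$ have $\varphi\le\varepsilon n$, so none lies in $\mathcal R$, and Theorem 1 gives the upper bound in (12).

To prove (13) we may assume $n\ge40$, by (12). Since $h$ is nonincreasing in $\varepsilon$, we may also assume $\delta\ge1/n$. Put

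$$\varepsilon'=\varepsilon-30\delta^2,\qquad\gamma=1-2\varepsilon'=2\delta+60\delta^2,\qquad\kappa=4\delta,$$

$$\Delta=\sqrt{3n\ln n},\qquad M=\exp\big(r(\varepsilon')n+8\delta\Delta\big),\qquad\tau=n^{-6}/M.$$

As $\delta\le1/40$, we have $\gamma\le3.5\,\delta$. Hence

$$\kappa(1-\gamma)\ge\gamma,\qquad\ln\frac{1+\gamma}{1-\gamma}\le\frac{2\gamma}{1-\gamma}\le8\delta.\tag{14}$$

*Reduction to linear inequalities.* Suppose that $\varphi>\varepsilon n$ on $\mathcal R$ and that every subsystem of at most $N$ constraints has an integer solution, where $N\ge n+1$. Choose one solution for each such subsystem. Let $K_i$ be the convex hull of the chosen points that satisfy $f_i\le0$.

By Helly's theorem, $\bigcap K_i$ is a nonempty compact subset of $\mathcal R$. For small $\eta>0$, the polytope

$$P=\bigcap_i\big(K_i+[-\eta,\eta]^n\big)$$

is therefore $n$-dimensional and satisfies $\varphi>\varepsilon n$. Let $p$ be its centroid. Write the facet inequalities of all the polytopes $K_i+[-\eta,\eta]^n$ as

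$$a_j\cdot(x-p)\le1,\qquad j\in I.\tag{15}$$

Any $N$ of these have an integer solution. If (15) satisfies the hypothesis of Theorem 3 with our $\tau$, then $\ln N\le\ln M+O(\ln n)$, which proves (13).

Suppose, then, that some finitely supported distribution on $\mathbb Z^n$ violates each inequality in (15) with probability less than $\tau$. Condition it on the at most $2n$ inequalities of Theorem 2, an event of probability at least $\frac12$. We obtain a random integer point $X$ such that, for all $j\in I$,

$$\Pr\big(a_j\cdot(X-p)>1\big)\le2\tau,\qquad a_j\cdot(X-p)\le3n^3.\tag{16}$$

Let $c\in(\mathbb Z+\frac12)^n$ be nearest to $p$. Obtain $U\in\{-1,1\}^n$ from the sign vector of $X-c$ by reversing each entry independently with probability $\varepsilon'$. Put $Y=\mathbb E(X\mid U)$.

*The point $Y$ is almost in $P$.* Let $B$ be the event that fewer than $\varepsilon'n-\Delta$ entries are reversed. Hoeffding's inequality gives $\Pr(B)\le n^{-6}$. If $u$ differs from the sign vector of $x-c$ in $d\ge\varepsilon'n-\Delta$ entries, then by (14)

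$$\Pr(U=u\mid X=x)=2^{-n}(1-\gamma)^d(1+\gamma)^{n-d}\le2^{-n}M.$$

Thus, for all $j$ and $u$,

$$\Pr\big(a_j\cdot(X-p)>1,\ U=u\big)\le\Pr(B,\ U=u)+2\tau\,2^{-n}M.$$

Put $\pi=\max_j\Pr\big(a_j\cdot(X-p)>1\mid U\big)$. Maximizing over $j$ and summing over $u$ gives $\mathbb E\pi\le3n^{-6}$.

By (16), $a_j\cdot(Y-p)\le1+3n^3\pi$ for all $j$. With $\theta=\min\{1,3n^3\pi\}$ it follows that

$$Y'=(1-\theta)Y+\theta p\in P,\qquad\mathbb E\theta\le9n^{-3}.$$

Since $|p_k-c_k|\le\frac12$ and $\kappa\le\frac12$, we have

$$\min\{|Y_k'-c_k|,\kappa\}\ge\min\{|Y_k-c_k|,\kappa\}-\theta.$$

Applying Lemma 2 to $Y'$, we conclude that

$$\frac1n\sum_k\mathbb E\min\{|Y_k-c_k|,\kappa\}\le\delta+28\delta^2+9n^{-3}.\tag{17}$$

*Every coordinate of $Y$ moves away from $c$.* Fix $k$ and condition on all entries of $U$ except $U_k$. Let $\alpha$, $\beta$ and $\omega$ be the conditional expectations of $X_k-c_k$, $|X_k-c_k|$ and $\operatorname{sign}(X_k-c_k)$, respectively. Then $|\omega|\le1$, and $\beta\ge\frac12$ because $X_k$ is an integer.

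The event $U_k=\pm1$ has conditional probability $(1\pm\gamma\omega)/2$, and on this event

$$Y_k-c_k=\frac{\alpha\pm\gamma\beta}{1\pm\gamma\omega}.$$

By (14), the conditional expectation of $\min\{|Y_k-c_k|,\kappa\}$ is therefore

$$\frac12\sum_\pm\min\big\{|\alpha\pm\gamma\beta|,\ \kappa(1\pm\gamma\omega)\big\}\ \ge\ \frac12\sum_\pm\min\big\{|\alpha\pm\gamma\beta|,\ \gamma\big\}\ \ge\ \frac12\min\{2\gamma\beta,\gamma\}=\frac\gamma2.$$

So the left side of (17) is at least $\delta+30\delta^2$. This gives $2\delta^2\le9n^{-3}$, contrary to $\delta\ge1/n$ and $n\ge40$. □

**Corollary 3** *Uniformly for $n\ge2$ and $0\le\varepsilon\le1/2$,*

$$\ln h(n,\varepsilon)=\Theta(\delta^2n+\ln n).$$

*In particular, $h(n,\varepsilon)$ is polynomially bounded if and only if $\delta=O(\sqrt{(\ln n)/n})$. For fixed $\varepsilon<1/2$, all limit points of $n^{-1}\ln h(n,\varepsilon)$ lie between $r(\varepsilon)$ and $(1+O(\delta))\,r(\varepsilon)$. If $\delta\to0$ and $\delta^2n/\ln n\to\infty$, then $\ln h(n,\varepsilon)=(2+o(1))\,\delta^2n$.*

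*Proof* For $\delta>1/40$ use (12). For $\delta\le1/40$ use (12), (13), the estimates for $r$ in Sect. 2, and $2\delta\sqrt{n\ln n}\le\delta^2n+\ln n$. □

*Remark 1* If $\mathcal R\subset[0,1]^n$ and $\varphi>\varepsilon n$ on $\mathcal R$, then $n^{O(1)}e^{r(\varepsilon)n}$ constraints suffice, for every $\varepsilon$ and $n\ge2$. Indeed, that many $\ell_1$-balls of radius $\varepsilon n$ with integer centers cover $\{0,1\}^n$ [11]. Together with the halfspaces $x_k\ge2$ and $x_k\le-1$ they cover $\mathbb Z^n$. Each of these convex sets misses $\mathcal R$, so by Helly's theorem it is excluded by at most $n+1$ constraints.

We conjecture that $\ln h(n,\varepsilon)=r(\varepsilon)n+o(n)$ for every fixed $\varepsilon$. Theorem 4 and Corollary 1 do not need separability. What is missing is the passage from exponential moments to probabilities: the factor $p$ lost in Lemma 1 is exponentially small in $n$ when all variables form one block.

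*Remark 2* The rate $r(\varepsilon)$ fails if one assumes only that each point of $\mathcal R$ has *some* coordinate at distance more than $\varepsilon$ from $\mathbb Z$. Let $\delta=s^{-2}$ for an integer $s\ge2$, and let $d=s+1$. Consider the simplex $1\ge y_1\ge\dots\ge y_d\ge0$, with barycentric coordinates $\beta_0=1-y_1$, $\beta_k=y_k-y_{k+1}$ for $0<k<d$, and $\beta_d=y_d$. Put

$$g_k=(\beta_k-2\delta)\ln2\quad(0<k<d),\qquad g_k=\tfrac2s\big(\beta_k-\tfrac12\big)\quad(k=0,d).$$

If a point of the simplex has no coordinate in $(\frac12-\delta,\frac12+\delta)$, then some $g_k$ is nonnegative there.

Take $L$ blocks, each confined to this simplex, so that $n=Ld$. Impose $\sum_bg_{k_b}(x^b)\le-\eta$ for all $(k_1,\dots,k_L)$, with $\eta>0$ small. Every real solution then has a coordinate at distance more than $\varepsilon$ from $\mathbb Z$.

In each block independently, choose the vertex $\beta_k=1$ with probability $\delta$ for $0<k<d$, and with probability $(1-1/s)/2$ for $k=0,d$. Then $\mathbb E\,e^{g_k}=(1+\delta)4^{-\delta}\le e^{-\delta/3}$ in the first case, and $\mathbb E\,e^{g_k}\le e^{-\delta/2}$ in the second by Hoeffding's lemma. For sufficiently small $\eta$, each constraint is thus violated with probability at most $e^{-\delta L/3}$. Every infeasible subsystem therefore has at least $\exp(\delta^{3/2}n/6)$ constraints, which for small $\delta$ is exponentially larger than $e^{r(\varepsilon)n}$.
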